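# How many threshold gates does it take to learn one?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A threshold gate with $d$ inputs can learn any halfspace over a given set of $m$ points with $O(d^2\log m)$ errors. A learner with unrestricted hypotheses needs only $O(d\log m)$. We ask how much of this factor $d$ is recovered by a network that has $k$ threshold gates in its first layer. The answer is governed by $q=\lceil k/2\rceil$. For fixed $k$, and up to logarithmic factors, the worst-case number of errors lies between $d\cdot\min\{d,(m/d)^{1/q}\}$ and $d\cdot\min\{d,m^{1/q}\}$. The upper bound is achieved by a majority vote. The lower bound, which is our main result, holds for every way of combining the gates.

It follows that on $d^\beta$ points the smallest network that improves on a single gate by more than a constant factor has $2\beta\pm O(1)$ first-layer gates. On large domains every network of bounded width makes $\Omega(d^2\log m)$ errors, and $\Omega(\sqrt d)$ gates are needed to reach the unrestricted optimum.

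## 1. Introduction.

A *threshold gate* with weights $\mathbf w\in\mathbf R^d$ and threshold $t$ accepts a point $\mathbf x$ if $\mathbf w\cdot\mathbf x\ge t$. For a finite set $X\subseteq\mathbf R^d$, let $\mathrm{HALFSPACE}^d_X$ be the class of subsets of $X$ that such gates accept. An on-line learner knows $X$ and has to find an unknown target from this class. It proposes hypotheses, and for each wrong one it is shown a misclassified point.

Maass and Turán (1994, Theorem 4.3) proved by means of centerpoints that a learner whose hypotheses are single gates can keep the number of errors to $O(d^2\log m)$, where $m=|X|$. The halving algorithm (Littlestone (1988)) makes $O(d\log m)$ errors, but its hypothesis is a majority vote of up to $2m^d$ gates. Between these extremes lie the committee machines of Nilsson (1965) and other small networks. If the target is one gate, what does the learner gain from having three, or ten, or $k$?

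We write $LC_k(d,m)$ for the best error bound on the worst set of $m$ points in $\mathbf R^d$, when a hypothesis may be *any* Boolean function of $k$ threshold gates. Put $q=\lceil k/2\rceil$. We show that for fixed $k$ and all $m\ge d\ge2$

$$\Omega\!\left(\frac{d\cdot\min\{d,(m/d)^{1/q}\}}{\log^2d}\right)\ \le\ LC_k(d,m)\ \le\ O\big(d\cdot\min\{d,m^{1/q}\}\cdot\log m\big).$$

Furthermore, for fixed $k$ and $\delta>0$,

$$LC_k(d,m)=\Theta(d^2\log m)\qquad\text{whenever } m\ge d^{\,q+1+\delta}.$$

Thus $k$ gates improve on the centerpoint bound by a power of $d$ if $m\le d^{\,q-\delta}$, and by at most a constant factor if $m\ge d^{\,q+1+\delta}$. The position of this transition is essentially the same for a plain majority vote as for an arbitrarily deep network on top of the $k$ gates.

The bounds also apply when $k$ grows. For $m\ge d^2$, the number of gates needed to reach $O(d\log m)$ errors is $\Omega(\min\{\sqrt d,\ \log m/\log\log m\})$, while $O(\min\{d,\log m\})$ gates suffice.

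The closest earlier result is due to Hanneke, Livni and Moran (2021). They proved that for every class the optimal error bound is achieved, up to a constant factor, by majority votes whose size is linear in the dual VC-dimension. For halfspaces this means $O(d)$ gates, and our question concerns smaller committees. Their general lower bound for restricted hypotheses is the larger of the Littlestone dimension and a Helly-type number (see also Balcázar, Castro, Guijarro and Simon (2002)). The lower bound of Maass and Turán for grids has order $d\log m$. It holds for arbitrary hypotheses, and hence does not distinguish between values of $k$. Ashur and Har-Peled (2021) studied the case of one gate under the name of undecided linear programming, with emphasis on running time in fixed dimension. We know of no earlier lower bound that shows how the number of errors for halfspaces depends on $k$.

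Our upper bound is an application of the known method of sampling a majority from the version space (Bshouty, Cleve, Gavaldà, Kannan and Tamon (1996)). The contribution of this paper is the lower bound. As in Angluin (1990), the adversary answers each hypothesis with a counterexample that excludes few targets. It fixes the target weights in order of decreasing size, in the spirit of adversary arguments for decision lists (Simon (1995)).

Two further ingredients produce the exponent $1/q$. First, it would seem that a counterexample has to contain one term for each gate that is to be misled. We show that half as many terms suffice, whatever function combines the gates. Second, the terms must come from a stock of size linear in $d$ that does not depend on the adversary's earlier choices. We arrange this by recording those choices as disjoint paths in a de Bruijn network, a standard routing device (see Leighton (1992)).

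Section 2 fixes the model and Section 3 gives the upper bound. Section 4 contains the lemma on misleading $k$ gates, and Section 5 the adversary. The results stated above are derived in Section 6. The remaining gaps are discussed in Section 7.

## 2. Definitions.

We use the model of Angluin (1988) and Littlestone (1988). Logarithms are to base 2 unless indicated otherwise, and $q$ always denotes $\lceil k/2\rceil$.

A *$k$-gate hypothesis* over $X$ is a set

$$H=\{\mathbf x\in X\mid \varphi(G_1(\mathbf x),\dots,G_k(\mathbf x))=1\},$$

where $G_1,\dots,G_k$ are threshold gates and $\varphi:\{0,1\}^k\to\{0,1\}$ is arbitrary. This covers every feedforward network whose inputs are read by at most $k$ threshold gates and by no other unit.

A learning algorithm is a deterministic rule that chooses the next hypothesis, including $\varphi$, from the counterexamples received so far. Its computation time is unrestricted. If $H$ differs from the target $C_T\in\mathrm{HALFSPACE}^d_X$, the algorithm is charged one *error*. It then receives a *positive* counterexample from $C_T\setminus H$ or a *negative* counterexample from $H\setminus C_T$.

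Let $LC_k(X)$ be the least worst-case number of errors of an algorithm that uses $k$-gate hypotheses, and let

$$LC_k(d,m):=\max\{LC_k(X)\mid X\subseteq\mathbf R^d,\ |X|\le m\}.$$

This quantity is nonincreasing in $k$. We use the following facts, for $m\ge d\ge 2$.

**(A)** $|\mathrm{HALFSPACE}^d_X|\le 2m^d$ if $|X|\le m$ (Cover (1965)).

**(B)** $LC_1(d,m)=O(d^2\log m)$ (Maass and Turán (1994), Theorem 4.3).

**(C)** $LC_k(d,m)\ge d\,\lfloor\log(\lfloor m/d\rfloor+1)\rfloor$ for every $k$.

For (C), place $\lfloor m/d\rfloor$ points on each positive coordinate half-axis and fix the target threshold at 1. The adversary can then force a separate binary search on each axis. In particular, for $m\ge d^2$ no number of gates gives a bound better than $\Theta(d\log m)$.

## 3. A learning algorithm that uses a small committee.

**Theorem 3.1.** For $m\ge d\ge 2$ and all $k$,

$$LC_k(d,m)=O\big(d\cdot\min\{d,m^{1/q}\}\cdot\log m\big).$$

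The bound is achieved with majority votes as hypotheses.

**Proof.** By (B) it suffices to prove the bound $O(d\,m^{1/q}\log m)$. Let $\rho:=m^{-1/q}/4$, and let $W$ be the set of halfspaces over $X$ that agree with the counterexamples so far. Call $\mathbf x\in X$ *lopsided* if one of its two labels is given to it by less than a fraction $\rho$ of $W$.

Draw $2q-1\le k$ members of $W$ independently and uniformly. Their majority gives a fixed lopsided point its rare label with probability at most $\binom{2q-1}{q}\rho^q<1/m$. Hence some committee gives every lopsided point its frequent label. The algorithm proposes this committee.

Now the label of the hypothesis at any point is shared by at least a fraction $\rho$ of $W$. So each counterexample multiplies $|W|$ by at most $1-\rho$. By (A) there are at most $\rho^{-1}\ln(2m^d)$ errors. □

## 4. Two points that $k$ gates cannot tell apart.

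The adversary will have at its disposal a vector $\mathbf e$ on which the target weights are positive, and vectors $\mathbf f$ on which they are no larger in absolute value. Adding a large multiple of $\mathbf e$ to a combination of the $\mathbf f$'s gives a positive point, and subtracting it gives a negative point. The next lemma produces one point of each kind such that no gate of the hypothesis separates them. Each of the two points uses only $q$ of the $\mathbf f$'s.

Put

$$B:=8k^3,\qquad R:=B^{2k(k+1)+2},$$

$$\Gamma:=\{-1,1\}\cup\{0,2k,4k,\dots,2k^2\},\qquad \Lambda:=\{B^{2\nu+1}\mid 0\le\nu\le k(k+1)\}.$$

Thus $|\Gamma|=k+3$ and $|\Lambda|=k^2+k+1$. The absolute values of any $k$ numbers from $\Gamma$ add up to at most $B/4$, which is less than every element of $\Lambda$.

**Lemma 4.1.** Let $G_1,\dots,G_k$ be gates with weights $\mathbf w_a$ and thresholds $t_a$. Let $\mathbf e,\mathbf f_1,\dots,\mathbf f_p$ be vectors, where $p\le k$. Assume that for every $a$ there is a $\mu$ with

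$$|\mathbf w_a\cdot\mathbf f_\mu|\ge R\,|\mathbf w_a\cdot\mathbf e|.$$

Then there are points

$$\mathbf x^+=\sum_\mu c^+_\mu\mathbf f_\mu+\kappa\mathbf e,\qquad \mathbf x^-=\sum_\mu c^-_\mu\mathbf f_\mu-\kappa\mathbf e$$

with $\kappa\in\Lambda$ and $c_\mu^\pm\in\Gamma$, such that each of the two sums has at most $q$ nonzero coefficients, and $G_a(\mathbf x^+)=G_a(\mathbf x^-)$ for all $a$.

**Proof.** We first choose $\kappa$. For the gates with $\mathbf w_a\cdot\mathbf e\ne0$, divide the numbers $|\mathbf w_a\cdot\mathbf f_\mu|$ and $|t_a|$ by $|\mathbf w_a\cdot\mathbf e|$. This gives at most $k(k+1)$ ratios. So one of the disjoint open intervals $(\kappa/B,\kappa B)$, $\kappa\in\Lambda$, contains none of them. Fix this $\kappa$ and put $\Delta_a:=\kappa|\mathbf w_a\cdot\mathbf e|$. Then

$$\text{each of the numbers } |\mathbf w_a\cdot\mathbf f_\mu|,\ |t_a| \text{ is at most }\Delta_a/B\text{ or at least }B\Delta_a. \tag{1}$$

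This also holds if $\Delta_a=0$.

Say that $\mu$ *covers* $G_a$ if $|\mathbf w_a\cdot\mathbf f_\mu|\ge B\Delta_a$. Since $R\ge B\kappa$, every gate is covered. Let $J$ be a minimal set of indices that covers all gates. By minimality, each $\mu\in J$ has a *private* gate, which no other index in $J$ covers.

Assign each gate $G_a$ to an index $\mu(a)\in J$ that maximizes $|\mathbf w_a\cdot\mathbf f_\mu|$ over $J$, and call this maximum $M_a$. Then $M_a\ge B\Delta_a$, and a private gate of $\mu$ is assigned to $\mu$. Let $J_1$ be the set of indices with exactly one assigned gate, and let $J_2:=J\setminus J_1$. Then $|J_1|+2|J_2|\le k$.

Split $J_1$ into parts $J^+$ and $J^-$ whose sizes differ by at most one. We will take

$$\mathbf z=\sum_{\mu\in J_2}c_\mu\mathbf f_\mu,\qquad \mathbf x^\pm=\mathbf z+\sum_{\mu\in J^\pm}c_\mu\mathbf f_\mu\pm\kappa\mathbf e,$$

with $c_\mu\in\{0,2k,\dots,2k^2\}$ for $\mu\in J_2$ and $c_\mu\in\{-1,1\}$ for $\mu\in J_1$. Each point then has at most $|J_2|+\lceil|J_1|/2\rceil\le q$ nonzero coefficients.

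*Case 1: gates with $\mu(a)\in J_2$.*

If $M_a=0$, then $\mathbf w_a\cdot\mathbf x^+=\mathbf w_a\cdot\mathbf x^-=0$. Suppose $M_a>0$. When the other coefficients are fixed, at most one of the $k+1$ values of $c_{\mu(a)}$ gives $|\mathbf w_a\cdot\mathbf z-t_a|<kM_a$. For independent uniform coefficients, the probability that this happens for some gate is therefore at most $k/(k+1)$. Fix $\mathbf z$ so that it happens for none.

Whatever signs are chosen on $J_1$, we have

$$|\mathbf w_a\cdot(\mathbf x^\pm-\mathbf z)|\le|J_1|M_a+\Delta_a\le(k-2)M_a+M_a/B<kM_a.$$

Hence $G_a(\mathbf x^+)=G_a(\mathbf z)=G_a(\mathbf x^-)$.

*Case 2: gates with $\mu=\mu(a)\in J_1$.*

Here $G_a$ is the private gate of $\mu$. By (1), the terms with indices in $J\setminus\{\mu\}$ contribute at most $(B/4)(\Delta_a/B)=\Delta_a/4$ in absolute value to each of $\mathbf w_a\cdot\mathbf x^+$ and $\mathbf w_a\cdot\mathbf x^-$.

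Let $\mathbf x'$ be the one of the two points that contains the term $c_\mu\mathbf f_\mu$, and let $\mathbf x''$ be the other. By (1),

$$|\pm\kappa\,\mathbf w_a\cdot\mathbf e-t_a|\ge\Delta_a/2.$$

Hence $G_a(\mathbf x'')$ does not depend on any of the signs on $J_1$. Furthermore, $\mathbf w_a\cdot(\mathbf x'-\mathbf x'')$ differs from $c_\mu\,\mathbf w_a\cdot\mathbf f_\mu$ by at most $2\Delta_a+\Delta_a/2\le M_a$. So the choice of $c_\mu$ alone makes it nonnegative or nonpositive, as we wish.

We make it nonnegative if $G_a(\mathbf x'')=1$, and nonpositive otherwise. Then $G_a(\mathbf x')=G_a(\mathbf x'')$. Each $\mu\in J_1$ has only one assigned gate, so these choices do not conflict. □

## 5. A lower bound for learning algorithms with $k$ gates.

We first describe the adversary informally. It works in stages. In stage $j$ one of many candidate weights is much larger than a reference weight. The learner knows this from the sum of the weights, but does not know which candidate is the large one. Each gate of the hypothesis must therefore either make some candidate large, or violate a linear relation that is already settled. In both cases Lemma 4.1 applies.

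The resulting counterexample concerns at most $q$ candidates. Each candidate also has a hidden slope, which lets it survive $\lambda$ such counterexamples. After many rounds the adversary names a survivor and continues on a smaller scale.

The large weight just chosen has to be cancelled from the sum in all later stages. One vector for each pair of a candidate and a stage would do this, but it would double the exponent in the size of the domain. Instead we connect candidates to stages by paths in a network of degree $b$.

**Theorem 5.1.** Let $k\ge1$, $b\ge2$, $\ell\ge1$ and $\lambda\ge0$ be integers. Put $h:=b^\ell$, and assume $4q\le h\le d/4$. Then there is a set $X\subseteq\mathbf Z^d$ with

$$|X|\le d\,\big(224\,k^2\,3^\lambda\,b\,h\big)^q\qquad\text{and}\qquad LC_k(X)\ge\frac{(\lambda+1)\,d\,h}{288\,q\,\ell^2}.$$

**Proof.** We construct a set $X_0\subseteq\mathbf Z^{4h}$ and an adversary for it whose target has threshold 0. At the end we take several copies.

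*The network.* Let $V$ be the set of words of length $\ell$ over an alphabet of $b$ letters. We identify $V$ with $\{1,\dots,h\}$. A pair $(v,v')$ is an *edge* if $v'$ arises from $v$ by deleting the first letter and appending a letter. There are $bh$ edges. For $i,j\in V$, the $\ell+1$ consecutive subwords of length $\ell$ of the concatenation $ij$ form a walk $P(i,j)$ from $i$ to $j$.

*The domain.* Denote the unit vectors of $\mathbf R^{4h}$ by $\mathbf s_i,\mathbf s'_i,\mathbf y_i,\mathbf e_i$ for $i\in V$. Put

$$K:=3^\lambda k,\qquad D:=2(\ell+2)hR.$$

For $j\in V$, let $F_j$ consist of the following vectors:

- the *probes* $\mathbf s'_i-r\mathbf s_i$, for $i\in V$ and $r\in\{0,\dots,K\}$;
- the *links* $\mathbf s_i-\mathbf y_i$, $\ \mathbf y_i-D\mathbf e_i$ and $D\mathbf e_i$ for $i\in V$, and $\mathbf y_v-\mathbf y_{v'}$ for every edge $(v,v')$;
- the vector $\boldsymbol\sigma_j:=\sum_{i\in V}\mathbf s_i-D\sum_{l\le j}\mathbf e_l$.

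Then $|F_j|\le h(K+b+5)\le4k\,3^\lambda bh$. Let $X_0$ be the set of all points

$$\sum_{\mu=1}^qc_\mu\mathbf f_\mu\pm\kappa\mathbf e_j\qquad(j\in V,\ \ \mathbf f_\mu\in F_j,\ \ c_\mu\in\Gamma,\ \ \kappa\in\Lambda).$$

Since $|\Gamma|\le4k$ and $2|\Lambda|\le2(4q^2+2q+1)\le14^q$, we get

$$|X_0|\le h\,\big(224\,k^2\,3^\lambda\,b\,h\big)^q. \tag{2}$$

*The stages.* The adversary goes through the stages $j=1,\dots,h$. Each stage is either *skipped* or *played*. A played stage $j$ ends with the choice of a *winner* $i_j\in V$ and a *slope* $\theta_j\in[0,K]$. The vertices of $P(i_j,j)$ then become *reserved*.

At the start of stage $j$, call $i$ *free* if it has not won an earlier stage. Call $i$ a *candidate* if $P(i,j)$ contains no reserved vertex. Every candidate is free. If there are fewer than $h/2$ candidates, the stage is skipped. Otherwise it is played for

$$N:=\left\lceil\frac{(\lambda+1)h}{2q}\right\rceil-1\ \ge\ \frac{(\lambda+1)h}{4q}$$

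rounds, and the learner makes an error in each round.

By the definition of $\boldsymbol\sigma_j$,

$$D\mathbf e_j=\sum_{i\text{ free}}\mathbf s_i+\sum_{l<j\text{ played}}(\mathbf s_{i_l}-D\mathbf e_l)-\sum_{l<j\text{ skipped}}D\mathbf e_l-\boldsymbol\sigma_j. \tag{3}$$

We expand each $\mathbf s_{i_l}-D\mathbf e_l$ into the sum of $\mathbf s_{i_l}-\mathbf y_{i_l}$, the $\ell$ links along $P(i_l,l)$, and $\mathbf y_l-D\mathbf e_l$. The right side of (3) then has at most $(\ell+2)h$ terms. Up to sign, each term is a vector $\mathbf s_i$ with $i$ free, a link, or $\boldsymbol\sigma_j$.

During the stage the adversary counts *hits* on each candidate, starting from zero. A candidate is *active* while it has fewer than $\lambda$ hits. For each candidate $i$ the adversary also keeps a closed interval $I_i$, initially $[0,K]$. After $n\le\lambda$ hits this interval will have integer endpoints and length $3^{\lambda-n}k$.

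*A round of stage $j$.* Let $\mathbf w_1,\dots,\mathbf w_k$ be the weight vectors of the current hypothesis. For each $a$, select a term $\mathbf g_a$ of the expanded identity (3), without its sign, such that

$$|\mathbf w_a\cdot\mathbf g_a|\ \ge\ \frac{D}{(\ell+2)h}\,|\mathbf w_a\cdot\mathbf e_j|\ =\ 2R\,|\mathbf w_a\cdot\mathbf e_j|.$$

Suppose that $\mathbf s_i$ has been selected by one or more gates. For each of these gates, at most one integer $r$ violates

$$|\mathbf w_a\cdot(\mathbf s'_i-r\mathbf s_i)|\ge\tfrac12|\mathbf w_a\cdot\mathbf s_i|.$$

So among any $k+1$ integers there is one, $r_i$, that satisfies this inequality for all of them. If $i$ is an active candidate, take $r_i$ from the middle third of $I_i$, which contains at least $k+1$ integers. Otherwise take $r_i$ from $\{0,\dots,k\}$. Replace $\mathbf s_i$ by the probe $\mathbf s'_i-r_i\mathbf s_i$.

We now have at most $k$ vectors from $F_j$, including at most one probe for each $i$. They satisfy the assumption of Lemma 4.1 with $\mathbf e=\mathbf e_j$. The lemma yields points $\mathbf x^+,\mathbf x^-\in X_0$ which the hypothesis classifies alike.

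- If the hypothesis rejects both, the adversary gives $\mathbf x^+$ as a positive counterexample, and we put $\tau:=1$.
- If it accepts both, the adversary gives $\mathbf x^-$ as a negative counterexample, and we put $\tau:=-1$.

A candidate $i$ is hit if its probe has a coefficient $c\ne0$ in the counterexample. If $i$ was active, then $I_i$ is replaced by one of its two outer thirds, chosen so that

$$\tau c\,(\theta-r_i)\ge0\quad\text{for all }\theta\text{ in the new interval.} \tag{4}$$

This is possible because $r_i$ lies in the middle third.

*The end of stage $j$.* Each round causes at most $q$ hits, and $qN<(\lambda+1)h/2$. Hence some candidate has at most $\lambda$ hits. The adversary makes it the winner $i_j$ and chooses any $\theta_j\in I_{i_j}$. The winner was active whenever it was hit, and its intervals are nested. So $\theta_j$ satisfies (4) for each of these hits.

*The target.* We show that all the counterexamples are correct for one target. Put $\varepsilon:=1/(2KD)$. Define $\mathbf u\in\mathbf R^{4h}$ by setting, for every played stage $l$,

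$$\mathbf u\cdot\mathbf e_l=\varepsilon^l,\qquad \mathbf u\cdot\mathbf s_{i_l}=D\varepsilon^l,\qquad \mathbf u\cdot\mathbf s'_{i_l}=\theta_lD\varepsilon^l,\qquad \mathbf u\cdot\mathbf y_v=D\varepsilon^l\ \text{ for } v\in P(i_l,l).$$

All other coordinates are 0. This is well defined, since the walks of different played stages have no vertex in common. The target is $\{\mathbf x\in X_0\mid\mathbf u\cdot\mathbf x\ge0\}$.

Consider a counterexample $\mathbf x=\sum_\mu c_\mu\mathbf f_\mu+\tau\kappa\mathbf e_j$ from stage $j$. Each $\mathbf f_\mu$ with $c_\mu\neq 0$ is of one of four kinds.

(i) It is a link that occurs in the expansion of (3). Then $\mathbf u\cdot\mathbf f_\mu=0$.

(ii) It is $\boldsymbol\sigma_j$. Then $0\le\mathbf u\cdot\mathbf f_\mu=D\sum_{l>j\text{ played}}\varepsilon^l\le2D\varepsilon^{j+1}\le\varepsilon^j$.

(iii) It is the probe of a free index $i\ne i_j$. This index wins a later stage or none at all. Hence $|\mathbf u\cdot\mathbf f_\mu|\le KD\varepsilon^{j+1}\le\varepsilon^j$.

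(iv) It is the probe of $i_j$. Then $\tau c_\mu\,\mathbf u\cdot\mathbf f_\mu=\tau c_\mu(\theta_j-r_{i_j})D\varepsilon^j\ge0$ by (4).

Therefore

$$\tau\,\mathbf u\cdot\mathbf x\ \ge\ \Big(\kappa-\sum_\mu|c_\mu|\Big)\varepsilon^j\ >\ 0,$$

and the label given by the adversary is the label of the target.

*The number of played stages.* Suppose that $S$ stages are played. In the end at most $(\ell+1)S$ vertices are reserved. A given vertex occupies a given position of $P(i,j)$ for exactly $h$ pairs $(i,j)$. So at most $(\ell+1)^2Sh$ of the walks $P(i,j)$ contain a reserved vertex. Each skipped stage accounts for more than $h/2$ such walks. Thus $(h-S)h/2\le(\ell+1)^2Sh$, which gives

$$S\ \ge\ \frac{h}{2(\ell+1)^2+1}\ \ge\ \frac h{9\ell^2}.$$

*Copies.* Let $X$ be the union of $\lfloor d/(4h)\rfloor\ge d/(8h)$ copies of $X_0$, placed on disjoint sets of coordinates. The bound on $|X|$ follows from (2). The restriction of a $k$-gate hypothesis to a copy is again a $k$-gate hypothesis, so the adversary can treat the copies one after another. The targets of the copies all have threshold 0, and hence they combine to a single halfspace over $X$. The number of errors is at least

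$$\frac d{8h}\cdot\frac h{9\ell^2}\cdot\frac{(\lambda+1)h}{4q}=\frac{(\lambda+1)\,d\,h}{288\,q\,\ell^2}.\qquad\square$$

The construction does not need inputs of high precision. For fixed $k$, the coordinates of the points are integers with $O(\log d+\lambda)$ bits.

## 6. The size of a useful committee.

Three choices of the parameters in Theorem 5.1 give the lower bounds stated in the introduction.

**Theorem 6.1.** Let $m\ge d\ge2$.

(a) For every $k$,
$$LC_k(d,m)=\Omega\!\left(\frac{d}{k\log^2d}\cdot\min\Big\{d,\ \frac{(m/d)^{1/q}}{k^2}\Big\}\right).$$

(b) If $d\ge16k$ and $m\ge d^{10q}$, then $LC_k(d,m)=\Omega\big(d^2\log m\,/\,k^2\big)$.

(c) For fixed $k$ and $\delta>0$, and all $m\ge d^{\,q+1+\delta}$, we have $LC_k(d,m)=\Theta(d^2\log m)$.

The constants in (a) and (b) are absolute.

**Proof.** (a) Let $h_0:=\min\{d/4,\ (m/d)^{1/q}/(448k^2)\}$. If $h_0<8q$, the claimed bound is $O(d)$ and follows from (C). Otherwise apply Theorem 5.1 with $b=2$, $\lambda=0$ and the power of two $h\in(h_0/2,h_0]$. Then $\ell\le\log d$ and $|X|\le d(448k^2h)^q\le m$.

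(b) Take $\ell=1$, $b=h=\lfloor d/4\rfloor$ and $\lambda=\lfloor(\log_3m)/(2q)\rfloor$. Then $h\ge4q$ and

$$|X|\le d\,(14k^2d^2\,3^\lambda)^q\le d^{5q}\,3^{\lambda q}\le m.$$

The claim follows because $\lambda+1\ge(\log_3m)/(2q)$.

(c) The upper bound is (B). For the lower bound we may assume by (C) that $d$ is large in terms of $k$ and $\delta$. Put

$$\ell=\lceil2q/\delta\rceil,\qquad b=\lfloor(d/4)^{1/\ell}\rfloor,\qquad \eta=\frac{\delta}{4(q+1+\delta)},\qquad \lambda=\Big\lfloor\frac{\eta\log_3m}{q}\Big\rfloor.$$

Then $d/2^{\ell+2}\le h\le d/4$, and

$$|X|\le(56k^2)^q\,d^{\,q+1+\delta/2}\,3^{\lambda q}\le d^{\,q+1+3\delta/4}\,m^\eta\le m.$$

Since $\ell$ is a constant and $\lambda+1=\Omega(\log m)$, Theorem 5.1 gives $\Omega(d^2\log m)$. □

For domains of polynomial size, this determines up to an additive constant how many gates are needed for any asymptotic gain.

**Corollary 6.2.** Fix $\beta>2$, and let $k(\beta)$ be the least $k$ with $LC_k(d,\lceil d^\beta\rceil)=o(d^2\log d)$. Then

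$$2\beta-3\ \le\ k(\beta)\ \le\ 2\beta+1.$$

**Proof.** If $k<2\beta-3$, then $q+1<\beta$ and Theorem 6.1(c) applies. For $k=2\lfloor\beta\rfloor+1$ we have $q>\beta$, and Theorem 3.1 gives $O(d^{1+\beta/q}\log d)$. □

The same bounds show that a few more gates can be worth more than any amount of computation behind them.

**Corollary 6.3.** Fix $q\ge1$ and let $m=\lceil d^{\,q+3/2}\rceil$. On some set of at most $m$ points, every learner that uses Boolean functions of $2q$ gates can be forced to make $\Omega(d^2\log d)$ errors. On every set of at most $m$ points, majority votes of $2q+3$ gates achieve $O(d^{\,2-1/(2q+4)}\log d)$ errors.

**Proof.** Apply Theorem 6.1(c) with $k=2q$, and Theorem 3.1 with $k=2q+3$. □

Finally we consider the number of gates needed to recover the whole factor $d$.

**Corollary 6.4.** Let $d\ge4$ and $m\ge d^2$. The bound $LC_k(d,m)=O(d\log m)$ holds for some $k=O(\min\{d,\log m\})$. Conversely, if $LC_k(d,m)\le Cd\log m$, then

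$$k=\Omega\!\left(\min\Big\{\sqrt d,\ \frac{\log m}{\log\log m}\Big\}\right),$$

with a constant that depends only on $C$.

**Proof.** Theorem 3.1 with $q=\lceil\log m\rceil$ shows that $O(\log m)$ gates suffice. Hanneke, Livni and Moran (2021) prove that a class of Littlestone dimension $L$ and dual VC-dimension $V^*$ can be learned with $O(L)$ errors by majority votes of $O(V^*)$ of its members. Here $V^*\le d+1$, and $L=O(d\log m)$ by (A). So $O(d)$ gates suffice as well.

For the converse we may assume $k\le\log m$ and $d\ge16k$. If $m\ge d^{10q}$, then Theorem 6.1(b) gives $k=\Omega(\sqrt d)$.

Otherwise $k\ge q>\log m/(10\log d)$. Since $m/d\ge\sqrt m$, Theorem 6.1(a) implies

$$\min\{d,\ m^{1/(2q)}/k^2\}=O(k\log^2d\,\log m)=O(\log^4m).$$

Hence $\log d=O(\log\log m)$ or $m^{1/(2q)}=O(\log^6m)$. In both cases $k=\Omega(\log m/\log\log m)$. □

## 7. Some open problems.

For fixed $k$ and $m\le d^{\,q+1}$, our bounds can differ by a factor of $d^{1/q}$, apart from logarithms. We expect the lower bound to be closer to the truth. The first undecided case is that of three gates on $d^2$ points, where the number of errors lies between about $d^{3/2}$ and $d^2$.

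For very large domains, the number of gates needed for the optimal error bound lies between $\Omega(\sqrt d)$ and $O(d)$. Our adversary loses one factor $k$ because a counterexample hits $q$ candidates. It loses a second one because each point of the domain has to encode $q$ slopes. It is open whether the second loss can be avoided.

The algorithm of Theorem 3.1 samples from the version space, and we have no implementation whose running time is polynomial in $m$, $d$ and the length of the coordinates. It would be of interest to know whether the same trade-off is available to an efficient learner.
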